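# THE JOINT EFFECT OF DETERMINISTIC NOISE AND DIMENSION IN SUBGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected subgradient method for convex minimization in $\Re^n$ when it uses bounded $\epsilon$-subgradients corrupted by deterministic noise of norm at most $R$. Nedić and Bertsekas showed that, with a diminishing stepsize, the limit inferior of the objective gap is at most $\epsilon+Rd$, where $d$ bounds the distance from the iterates to the optimal set. We determine, within absolute constant factors, how far the limit superior can exceed this tolerance. For a diminishing stepsize, an objective that is $L$-Lipschitz on the constraint set, and $0<\epsilon<(L-R)d$, the worst-case excess is zero if $n=1$, and is of order
$$\epsilon\,\min\left\{\ln\frac{(L-R)d}{\epsilon},\ n+\ln\Big(1+\frac{Rd}{\epsilon}\Big)\right\}$$
if $n\ge2$. Thus, in a fixed dimension neither error alone produces a logarithm, but together they do, already in the plane. We also give upper bounds for a constant stepsize $\alpha$, and show that the noise interacts similarly with the stepsize in $\Re^3$. For the limit inferior, with $\epsilon$-subgradients of norm at most $C>R$, we reduce the known stepsize term $\alpha(C+R)^2/2$ to $\alpha(C^2-R^2)/2$. The resulting bound is attained whenever it does not exceed $Cd$. The upper bounds extend to incremental methods, and to objectives with a sharp set of minima under low level noise.

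## 1. INTRODUCTION

Consider the problem
$$\text{minimize } f(x)\qquad\text{subject to } x\in X, \tag{1.1}$$
with a convex function $f:\Re^n\to\Re$ and a closed convex set $X\subseteq\Re^n$. The optimal value is $f^*$, and the optimal set $X^*$ is assumed to be nonempty. We write $\|\cdot\|$ for the Euclidean norm, $x'y$ for the inner product, $\mathcal P_X$ for the projection on $X$, and $\ln^+t=\max\{0,\ln t\}$.

Starting from $x_0\in X$, the method that we study generates
$$x_{k+1}=\mathcal P_X[x_k-\alpha_k(g_k+r_k)]. \tag{1.2}$$
Here $r_k$ is an arbitrary bounded noise, and $g_k$ is an $\epsilon_k$-subgradient:
$$f(z)\ge f(x_k)+g_k'(z-x_k)-\epsilon_k,\qquad\forall\ z\in\Re^n. \tag{1.3}$$
The stepsizes are positive, and we assume throughout that
$$\|g_k\|\le C,\quad \|r_k\|\le R<C,\quad \limsup_{k\to\infty}\epsilon_k\le\epsilon,\quad \limsup_{k\to\infty}\alpha_k\le\alpha,\quad \sum_{k=0}^\infty\alpha_k=\infty. \tag{1.4}$$
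This covers the following two rules.

(a) *Constant Stepsize Rule.* Here $\alpha_k=\alpha>0$ for all $k$.

(b) *Diminishing Stepsize Rule.* Here $\alpha_k\to0$, and we take $\alpha=0$.

Deterministic noise in subgradient methods was analyzed by Polyak [Pol78] and by Solodov and Zavriev [SoZ98]. Our starting point is the result of Nedić and Bertsekas ([NeB10], Props. 2.1 and 2.2). It states that if $X$ is compact and $dist(x_k,X^*)\le d$ for all $k$, then
$$\liminf_{k\to\infty}f(x_k)\le f^*+\epsilon+Rd+\frac\alpha2(C+R)^2. \tag{1.5}$$
They gave a similar estimate for functions with a sharp set of minima, and left open whether these estimates are sharp when all the errors persist.

Relation (1.5) concerns only a subsequence. The convex estimates of Bolte, Le, Moulines, and Pauwels [BLM24] concern averaged values. For the whole sequence, convergence to a neighborhood of $X^*$ has been shown in various settings in [SoZ98], [BLM24], Kiwiel [Kiw04], Johnstone and Moulin [JoM20], and Dwork et al. [DTB26]. Turning a distance bound into a bound on $f(x_k)$, however, costs a full factor of the Lipschitz constant. Gösgens and Van Parys [GöV25] bound the last iterate under a finite total noise budget, with stepsizes tuned to the horizon.

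More is known about individual iterates when there are no persistent errors. The dimension-free bounds of Shamir and Zhang [ShZ13] contain a logarithm of the horizon, which is necessary by the work of Harvey et al. [HLP19] and Zamani and Glineur [ZaG23]. Closest to our work, Beretta, Cesari, Colomboni, and Paudice [BCC26] proved that the logarithm disappears in a fixed dimension. With exact subgradients, no noise, and a constant stepsize, the last value of an $L$-Lipschitz function exceeds the best one by at most $n\alpha L^2$.

In view of this result and the additive form of (1.5), one might expect all late iterates to be within $Rd+c_n(\epsilon+\alpha C^2)$ of the optimal value, with $c_n$ depending only on $n$. We show that this is false, and we find the missing term. Our contributions are as follows.

1. For $f$ Lipschitz on $X$, we bound $\limsup_k f(x_k)$ under both stepsize rules (Prop. 2.2). For the diminishing rule, we determine the worst-case excess over $\epsilon+Rd$ within absolute constant factors, in every dimension and at every noise level (Prop. 4.3).
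2. We show that a logarithmic interaction with the noise is unavoidable in fixed dimension. It occurs with the $\epsilon$-errors in $\Re^2$ (Prop. 4.2), and with a constant stepsize in $\Re^3$, even if $\epsilon_k\equiv0$ (Prop. 4.4).
3. We show that (1.5) is not sharp when $\alpha>0$ and $R>0$. The factor $(C+R)^2$ can be replaced by $C^2-R^2$, and in general by nothing smaller (Props. 2.1 and 3.1, and Example 2.1).

We do not determine the best numerical constants in the fixed-dimensional bounds, and we do not treat the dynamic stepsize rules of [NeB10].

**Paper Organization**

Section 2 contains the upper bounds for a compact $X$, and Section 3 those for a sharp set of minima. The lower bounds on the limit superior are constructed in Section 4. Section 5 extends the upper bounds to incremental methods.

## 2. ERROR BOUNDS FOR A COMPACT $X$

We use the notation
$$F_k=f(x_k)-f^*,\qquad D_k=dist(x_k,X^*),\qquad \eta_k=\epsilon_k+\frac{\alpha_kC^2}{2},\qquad \eta=\epsilon+\frac{\alpha C^2}{2}.$$
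Our basic relation differs from the usual one in that the noise is separated before the distance is squared.

**Lemma 2.1:** For $z\in X$, let
$$A_k(z)=\|x_k-z\|^2-2\alpha_k\big(f(x_k)-f(z)-\eta_k\big).$$
Then $A_k(z)\ge0$, and the following hold:

(a) $\|x_{k+1}-z\|\le\sqrt{A_k(z)}+\alpha_kR$.

(b) $\|x_{k+1}-z\|^2\le A_k(z)+2\alpha_kR\|x_{k+1}-z\|$.

(c) If $\rho>0$, $\|x_k-z\|\le\rho$, and $f(x_k)-f(z)\ge\eta_k+R\rho$, then $\|x_{k+1}-z\|\le\rho$.

(d) $\|x_{k+1}-x_k\|\le\alpha_k(C+R)$ and $F_k\le\epsilon_k+CD_k$.

**Proof:** By (1.3), we have $\|x_k-\alpha_kg_k-z\|^2\le A_k(z)$. Since the projection is nonexpansive, the triangle inequality gives (a). If $\|x_{k+1}-z\|\ge\alpha_kR$, then (b) follows from (a) by subtracting $\alpha_kR$ and squaring. Otherwise (b) follows from $A_k(z)\ge0$.

In (c) we have $0\le A_k(z)\le\rho^2-2\alpha_kR\rho$. Hence $\rho\ge2\alpha_kR$ and $\sqrt{A_k(z)}\le\rho-\alpha_kR$, and (a) applies. Part (d) follows from (1.2), and from (1.3) with $z=\mathcal P_{X^*}[x_k]$. **Q.E.D.**

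Compactness of $X$ enters only through the next two assumptions. Both hold for a compact $X$, after increasing $C$ if necessary.

**Assumption 2.1:** For some $d>0$, we have $\limsup_{k\to\infty}D_k\le d$.

**Assumption 2.2:** The function $f$ is $L$-Lipschitz on $X$, where $R<L\le C$.

We begin with the limit inferior.

**Proposition 2.1:** We have
$$\liminf_{k\to\infty}\,(F_k-RD_k)\le\epsilon+\frac\alpha2(C^2-R^2). \tag{2.1}$$
In particular, under Assumption 2.1,
$$\liminf_{k\to\infty}f(x_k)\le f^*+\epsilon+Rd+\frac\alpha2(C^2-R^2). \tag{2.2}$$

**Proof:** If (2.1) fails, there are $\nu>0$ and $k_0$ such that
$$F_k\ge RD_k+\epsilon_k+\frac{\alpha_k}2(C^2-R^2)+\nu,\qquad\forall\ k\ge k_0.$$
Comparing with $F_k\le\epsilon_k+CD_k$, we see that $D_k>\alpha_k(C+R)/2>\alpha_kR$. For $z=\mathcal P_{X^*}[x_k]$, the displayed inequality also gives $A_k(z)\le(D_k-\alpha_kR)^2-2\alpha_k\nu$. Therefore, by Lemma 2.1(a),
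$$D_{k+1}\le D_k-\frac{\alpha_k\nu}{D_k-\alpha_kR}\le D_k-\frac{\alpha_k\nu}{D_k},\qquad\forall\ k\ge k_0.$$
Thus $D_k$ decreases by at least $\alpha_k\nu/D_{k_0}$ at each step, which contradicts $\sum_k\alpha_k=\infty$. **Q.E.D.**

The next example shows that (2.2) is attained for a constant stepsize whenever its tolerance does not exceed $Cd$, the trivial bound for a $C$-Lipschitz function.

**Example 2.1:** Let $\alpha>0$, $v=Rd+\alpha(C^2-R^2)/2$, and $\mu=(v+\epsilon)/d$. Suppose that $\mu\le C$. Then $0<v\le Cd$ and $d\ge\alpha(C+R)/2>\alpha R$. Choose $x,g\in\Re^2$ with $\|x\|=d$, $\|g\|=C$, and $g'x=v$. Expanding the square gives $\|x-\alpha g\|=d-\alpha R$. With
$$r=-R\,\frac{x-\alpha g}{d-\alpha R},$$
the point $\bar x=x-\alpha(g+r)$ has norm $d$. Let $Q$ be the orthogonal reflection that exchanges $x$ and $\bar x$, and define
$$f(z)=\max\{\mu\|z\|,\ g'z,\ (Qg)'z\},\qquad X=\{z\mid\|z\|\le d\}.$$
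This function is $C$-Lipschitz and invariant under $Q$, with $f^*=0$ and $X^*=\{0\}$.

Since $(Qg)'x=g'\bar x=v-\alpha g'(g+r)\le v$, we have $f(x)=f(\bar x)=v+\epsilon$. Moreover, $f(z)\ge g'z=f(x)+g'(z-x)-\epsilon$, so $g$ is an $\epsilon$-subgradient at $x$. Using $(g,r)$ and $(Qg,Qr)$ in turn, the method alternates between $x$ and $\bar x$, and (2.2) holds with equality.

We now turn to the limit superior. We track the best value available within distance $\rho$ of the current iterate,
$$m_k(\rho)=\min\{f(z)-f^*\mid z\in X,\ \|z-x_k\|\le\rho\}.$$
The next lemma allows us to shrink the radius at a controlled cost. The idea of moving a reference point toward the iterate is taken from [ZaG23].

**Lemma 2.2:** If $\sigma>R$ and $\rho\ge\eta_k/(\sigma-R)+\alpha_k\sigma$, then
$$m_{k+1}(\rho)\le m_k(\rho+\alpha_k\sigma)+\alpha_k\sigma^2.$$

**Proof:** Let $a=\alpha_k\sigma$, and let $y$ attain $m_k(\rho+a)$. The hypothesis gives
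$$(\rho-\alpha_kR)^2-(\rho-a)^2\ge2\alpha_k(\sigma-R)(\rho-a)\ge2\alpha_k\eta_k.$$
By Lemma 2.1(a), it therefore suffices to find $z\in X$ such that
$$f(z)\le f(y)+\alpha_k\sigma^2,\qquad \|x_k-z\|^2-2\alpha_k\big(f(x_k)-f(z)\big)\le(\rho-a)^2. \tag{2.3}$$

Let $\Delta=f(x_k)-f(y)$. If $\Delta\le\alpha_k\sigma^2$, take $z=x_k$. Otherwise let $\theta=1-\alpha_k\sigma^2/\Delta\in(0,1)$ and $z=(1-\theta)x_k+\theta y$. By convexity,
$$f(z)\le f(x_k)-\theta\Delta=f(y)+\alpha_k\sigma^2.$$
Put $u=\theta(\rho+a)\ge\|x_k-z\|$. Using $a^2/w\ge2a-w$ for $w>0$, we obtain
$$\alpha_k\theta\Delta=\frac{a^2u}{\rho+a-u}\ge u(a-\rho+u).$$
Hence the left side of the second inequality in (2.3) is at most $2u(\rho-a)-u^2\le(\rho-a)^2$. **Q.E.D.**

**Lemma 2.3:** Let Assumption 2.2 hold, and suppose that $\alpha_k\le\alpha$, $\epsilon_k\le\epsilon$, and $D_k\le d$ for all $k$. If $\eta/(L-R)\le t\le d$, then for all sufficiently large $k$,
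$$m_k(t+\alpha L)\le R(d-t)+\eta\ln\frac dt+\alpha L^2.$$

**Proof:** Let $\sigma(s)=R+\eta/s$, so that $R<\sigma(s)\le L$ for $s\ge t$. Fix $k$ with $(\eta/d)\sum_{j<k}\alpha_j\ge d$. Going backward from $t_k=t$, define
$$t_j=t_{j+1}+\alpha_j\sigma(t_{j+1}),$$
and stop as soon as an index $i$ with $t_i\ge d$ is reached. Each increment is at least $\alpha_j\eta/d$, so this happens with $i\ge0$. For $i\le j<k$, Lemma 2.2 gives
$$m_{j+1}(t_{j+1}+\alpha L)\le m_j(t_j+\alpha L)+(t_j-t_{j+1})\sigma(t_{j+1}).$$
Since $m_i(t_i+\alpha L)=0$, it follows that
$$m_k(t+\alpha L)\le\sum_{j=i}^{k-1}(t_j-t_{j+1})\sigma(t_{j+1}).$$
This is a left Riemann sum, with mesh at most $\alpha L$, of the function equal to $\sigma$ on $[t,d)$ and to zero on $[d,\infty)$. That function is nonincreasing and takes values in $[0,L]$. Hence the sum is at most $\int_t^d\sigma(s)\,ds+\alpha L^2$. **Q.E.D.**

The dimension enters through the next lemma. It adapts the obtuse-angle argument of [BCC26] to variable stepsizes and an additive error.

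**Lemma 2.4:** Let $p\le q$, $\zeta>0$, and $J\ge0$. Suppose that for all $p\le i\le k<q$,
$$\|x_{k+1}-x_i\|^2\le\|x_k-x_i\|^2-2\alpha_k(F_k-F_i-\zeta),\qquad F_{k+1}\le F_k+J.$$
Then $F_q\le F_p+n(2\zeta+J)$.

**Proof:** Call an index $j\in[p,q]$ *low* if $F_k\ge F_j$ for all $k\in[j,q]$. Let $v_j=x_j-x_q$ and $T_j=\sum_{k=j}^{q-1}\alpha_k$. If $j$ is low and $p\le i\le j$, summation over $k=j,\ldots,q-1$ gives
$$\|v_i\|^2\le\|v_i-v_j\|^2-2T_j(F_j-F_i-\zeta).$$
The case $i=j$ shows that $\|v_j\|^2\le2T_j\zeta$. Expanding the square, we conclude that
$$v_i'v_j\le-T_j(F_j-F_i-2\zeta). \tag{2.4}$$

The values $F_j$ are nondecreasing along the low indices. The first is at most $F_p$, and the last is $F_q$. Consecutive values differ by at most $J$, because the low index following $j$ has value $\min_{j<k\le q}F_k\le F_{j+1}$.

Suppose that $F_q>F_p+n(2\zeta+J)$. Let $j_0$ be the first low index. For $l=0,\ldots,n-1$, let $j_{l+1}$ be the first low index with value at least $F_{j_l}+2\zeta$. By induction, these indices exist and satisfy $F_{j_l}\le F_p+l(2\zeta+J)<F_q$. By (2.4), the vectors $v_{j_0},\ldots,v_{j_n}$ have pairwise nonpositive inner products. For a subgradient $w$ of $f$ at $x_q$, we also have $w'v_{j_l}\le F_{j_l}-F_q<0$.

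These $n+1$ vectors are linearly dependent. Thus there are disjoint sets $I_1,I_2$, not both empty, and positive coefficients $c_l$ with
$$u=\sum_{l\in I_1}c_lv_{j_l}=\sum_{l\in I_2}c_lv_{j_l}.$$
The inner product of the two sums gives $\|u\|^2\le0$, whereas $w'u<0$. This is a contradiction. **Q.E.D.**

A direct application of Lemma 2.4 would put a term of order $Rd$ into $\zeta$, and so would multiply the noise tolerance by $n$. We avoid this by first using Lemma 2.3 to confine each excursion to high values within a small ball.

**Proposition 2.2:** Let Assumptions 2.1 and 2.2 hold. If $\eta>0$, then
$$\limsup_{k\to\infty}F_k\le\eta+Rd+\eta\ln^+\frac{(L-R)d}{\eta}+2\alpha L^2, \tag{2.5}$$
and
$$\limsup_{k\to\infty}F_k\le\eta+Rd+\eta\left(2n+1+\ln\Big(1+\frac{4nRd}{\eta}\Big)\right)+10n\alpha LC. \tag{2.6}$$
If $\eta=0$, then $\limsup_kF_k\le Rd$. If $n=1$, then $\limsup_kF_k\le\eta+Rd+2\alpha LC$.

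**Proof:** The case $\eta=0$ follows from (2.5) by letting $\epsilon\downarrow0$. The other bounds are continuous in $(\alpha,\epsilon,d)$. By increasing these parameters slightly and discarding finitely many iterates, we may assume that $0<\alpha_k\le\alpha$, $\epsilon_k\le\epsilon$, and $D_k\le d$ for all $k$. Let $J=2\alpha LC$. By Lemma 2.1(d),
$$F_{k+1}-F_k\le L\|x_{k+1}-x_k\|\le J.$$

We first prove (2.5). If $(L-R)d\le\eta$, then $F_k\le Ld\le\eta+Rd$. Otherwise, apply Lemma 2.3 with $t=\eta/(L-R)$, and use $F_k\le m_k(\rho)+L\rho$ with $\rho=t+\alpha L$.

To prove (2.6), let
$$t=\frac{d}{1+4nRd/\eta}.$$
If $t<\eta/(L-R)$, then $(L-R)d/\eta<1+4nRd/\eta$, and (2.6) follows from (2.5). Otherwise, define
$$\rho=t+\alpha L,\qquad h=R(d-t)+\eta\ln\frac dt+\alpha L^2,\qquad H=h+\eta+R\rho.$$
Since $H>\eta+Rd$, Prop. 2.1 shows that $F_k\le H$ infinitely often. By Lemma 2.3, we can choose $k_0$ with $F_{k_0}\le H$ and $m_k(\rho)\le h$ for all $k\ge k_0$.

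Consider any $q>k_0$ with $F_q>H$, and let $p-1$ be the last index before $q$ with $F_{p-1}\le H$. Then $F_p\le H+J$. Let $z$ attain $m_p(\rho)$. For $p\le k\le q$, we have
$$f(x_k)-f(z)\ge H-h=\eta+R\rho.$$
By Lemma 2.1(c) and induction, the points $x_p,\ldots,x_q$ all lie within $\rho$ of $z$, and hence within $2\rho$ of one another. Lemma 2.1(b) now shows that Lemma 2.4 applies with $\zeta=\eta+2R\rho$. Therefore
$$\begin{aligned}F_q&\le H+J+n(2\eta+4R\rho+J)\\&=\eta+Rd+\eta\ln\frac dt+2n\eta+4nRt+\alpha L(L+R+4nR)+(n+1)J.\end{aligned}$$
Here $4nRt\le\eta$, and the last two terms total at most $(6n+4)\alpha LC\le10n\alpha LC$. This proves (2.6).

Finally, let $n=1$. If $F_k>\eta+Rd$ and $z=\mathcal P_{X^*}[x_k]$, then Lemma 2.1(c) gives $|x_{k+1}-z|\le|x_k-z|$. Either $x_{k+1}$ lies between $x_k$ and $z$, so that $F_{k+1}\le F_k$, or $z$ lies between $x_k$ and $x_{k+1}$, so that $F_{k+1}\le J$. Thus the inequality $F_k\le\eta+Rd+J$ persists once it holds, and it holds for some $k$ by Prop. 2.1. **Q.E.D.**

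For a diminishing stepsize, the tolerance in Prop. 2.2 is $Rd$ when $\epsilon=0$, and at most $(2n+2)\epsilon$ when $R=0$. The logarithm in (2.6) appears only when both errors are present.

## 3. ERROR BOUNDS FOR $f$ WITH A SHARP SET OF MINIMA

We now replace Assumption 2.1 by the sharpness and low level noise conditions of [NeB10]. The set $X$ may be unbounded.

**Assumption 3.1:** For some $\mu>R$, we have $f(x)-f^*\ge\mu\,dist(x,X^*)$ for all $x\in X$.

**Proposition 3.1:** Let Assumption 3.1 hold. Then
$$\liminf_{k\to\infty}f(x_k)\le f^*+\frac{\mu}{\mu-R}\Big(\epsilon+\frac\alpha2(C^2-R^2)\Big).$$
For every constant stepsize, every $\epsilon\ge0$, and all $0\le R<\mu\le C$, equality is attained by a problem in $\Re^2$.

**Proof:** The bound follows from (2.1), since $F_k-RD_k\ge(1-R/\mu)F_k$. For equality, use Example 2.1 with $d=\big(\epsilon+\alpha(C^2-R^2)/2\big)/(\mu-R)$. **Q.E.D.**

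For the limit superior, we combine Prop. 2.2 with a distance estimate of a familiar type (cf. [Kiw04], [JoM20], [DTB26]).

**Proposition 3.2:** Let Assumptions 2.2 and 3.1 hold, with $\mu\le L$ and $\eta>0$. Then (2.5) and (2.6) hold with
$$d=\frac{\eta}{\mu-R}+\alpha(C+R).$$
In particular, for the diminishing stepsize rule,
$$\limsup_{k\to\infty}F_k\le\frac{\mu\epsilon}{\mu-R}+\epsilon\min\left\{\ln\frac{L-R}{\mu-R},\ 2n+1+\ln\Big(1+\frac{4nR}{\mu-R}\Big)\right\}.$$

**Proof:** Fix $d_0>\eta/(\mu-R)$. There is $\nu>0$ such that, for all large $k$, the inequality $D_k\ge d_0$ implies $F_k\ge\eta_k+RD_k+\nu$. In that case, parts (c) and (b) of Lemma 2.1, with $z=\mathcal P_{X^*}[x_k]$ and $\rho=D_k$, give
$$D_{k+1}^2\le D_k^2-2\alpha_k\nu.$$
Hence $D_k<d_0$ infinitely often. Moreover, for large $k$ the distance can increase only when $D_k<d_0$, and then by at most $\alpha_k(C+R)$. It follows that $\limsup_kD_k\le d_0+\alpha(C+R)$. Letting $d_0$ decrease to $\eta/(\mu-R)$, we obtain Assumption 2.1 with the stated $d$, and Prop. 2.2 applies. **Q.E.D.**

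For a diminishing stepsize, the distance estimate alone would give the tolerance $L\epsilon/(\mu-R)$, which is linear in $L$. The tolerance above is at most logarithmic in $L$, and in a fixed dimension it is bounded independently of $L$.

## 4. SHARPNESS OF THE BOUNDS ON THE LIMIT SUPERIOR

**Results for a Diminishing Stepsize**

Fix an arbitrary diminishing stepsize sequence, and scalars $d>0$, $R\ge0$, $L$, and $\epsilon$ with $0<\epsilon<(L-R)d$. (If $\epsilon\ge(L-R)d$, every point within $d$ of $X^*$ already meets the tolerance $\epsilon+Rd$.) Define
$$\kappa=\frac{(L-R)d}{\epsilon}>1,\qquad \tau=\frac{Rd}{\epsilon},\qquad \mu=R+\frac\epsilon d<L.$$

Consider all problems in $\Re^n$ such that $X$ is compact, $f$ is $L$-Lipschitz on $X$, and $dist(x,X^*)\le d$ on $X$. Let $W_n$ be the supremum of $\limsup_kF_k$ over these problems and over all runs satisfying (1.4) for some finite $C$. The normalized excess over the tolerance of (1.5) is
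$$E_n=\frac{W_n-\epsilon-Rd}{\epsilon}.$$
Replacing $X$ by $X\times\{0\}$ shows that $E_n$ is nondecreasing in $n$. Also $E_1\ge0$, by a rescaling of Example 3.1 in [NeB10]: for $f(x)=\mu|x|$ on $[-d,d]$, the choice $g_k=R$, $r_k=-R$ keeps the method at $x_0=d$.

The following lemma reduces lower bounds on $W_n$ to the construction of a single path in continuous time.

**Lemma 4.1:** Let $Y\subseteq\Re^n$ be closed and convex, with $0\in Y$. Let $\phi:\Re^n\to\Re$ be convex and $L$-Lipschitz on $Y$, with $\phi(0)=0$. Let $y:[0,T]\to Y$ be a Lipschitz path satisfying $\dot y(t)=-g(t)-r(t)$ almost everywhere. Here $g$ and $r$ are bounded and measurable, $g(t)$ is an $\epsilon$-subgradient of $\phi$ at $y(t)$, and $\|r(t)\|\le R$. Suppose that
$$\|y(0)\|=d,\qquad \phi(y(t))\ge\phi(y(0))=\mu d,\qquad\forall\ t\in[0,T].$$
Then $\epsilon E_n\ge\phi(y(T))-\phi(y(0))$. Moreover, this bound is realized by a problem satisfying Assumption 3.1 with modulus $\mu$.

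**Proof:** Let
$$f(z)=\max\{\phi(z),\mu\|z\|\},\qquad X=\{z\in Y\mid\|z\|\le d\}.$$
This problem belongs to the class defining $W_n$. It has $X^*=\{0\}$ and $f^*=0$, and it satisfies Assumption 3.1. The $\epsilon$-subgradient inequality, evaluated at the origin, gives
$$\frac12\frac{\mathrm d}{\mathrm dt}\|y\|^2\le\epsilon-\phi(y)+R\|y\|\le R(\|y\|-d).$$
By Gronwall's inequality, $\|y(t)\|\le d$. Thus the path lies in $X$, and $f=\phi$ along it. Since $f\ge\phi$ everywhere, $g(t)$ is also an $\epsilon$-subgradient of $f$ at $y(t)$.

We construct a run in rounds $j=1,2,\ldots$. Each round starts and ends at the origin, and has three phases.

*Moving out.* Let $u=y(0)/d$. By convexity, $f(su)=\mu s$ for $0\le s\le d$. If $|\gamma|\le\mu$, then $f(z)\ge\gamma u'z$ for all $z$, so $\gamma u$ is a $(\mu-\gamma)s$-subgradient at $su$. Use $r_k=-Ru$ and $g_k=\gamma u$ with $\gamma=R-\mu/j$. In the last step, choose $\gamma\in[R-\mu/j,R]$ so as to land exactly at $y(0)$. This takes finitely many steps, with $\epsilon_k\le\epsilon+\mu d/j$.

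*Following the path.* If $x_k=y(t)$ and $t+\alpha_k\le T$, let $g_k$ and $r_k$ be the averages of $g$ and $r$ over $[t,t+\alpha_k]$. Then $x_{k+1}=y(t+\alpha_k)$. If $G$ bounds $\|g(\cdot)\|$, the path stays within $\alpha_k(G+R)$ of $x_k$ on this interval. Averaging the $\epsilon$-subgradient inequalities therefore gives (1.3) with
$$\epsilon_k=\epsilon+\alpha_k(L+G)(G+R).$$
The phase ends at a point $y(t)$ with $T-t<\alpha_k$.

*Returning.* Use $r_k=0$ and exact subgradients, which are bounded on $X$, until $f(x_k)\le\epsilon$. This takes finitely many steps by Prop. 2.1. Then, while $x_k\ne0$, use
$$g_k=\min\{\mu,\|x_k\|/\alpha_k\}\,x_k/\|x_k\|.$$
This is an $\epsilon$-subgradient, since $f(z)\ge g_k'z$ for all $z$ and $f(x_k)-g_k'x_k\le\epsilon$. The iterates move along a segment to the origin and reach it in finitely many steps.

The resulting run satisfies (1.4), and $\limsup_kf(x_k)\ge\phi(y(T))$. Since $\phi(y(0))=\epsilon+Rd$, the result follows. **Q.E.D.**

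Our first path uses a new coordinate at each stage. The use of new directions in successive stages goes back to the error-free constructions of [HLP19], [ZaG23], and [BCC26].

**Proposition 4.1:** For $n\ge2$, we have
$$E_n\ge(n-1)\left(1-\frac1{\sqrt{2\kappa^{1/(n-1)}-1}}\right)\ge\frac25\min\{\ln\kappa,\ n-1\}.$$

**Proof:** Let $\lambda=\kappa^{1/(n-1)}$ and $s_i=R+\lambda^{i-1}\epsilon/d$ for $i=1,\ldots,n$, so that $s_1=\mu$ and $s_n=L$. Define
$$c_1=s_1,\qquad c_i=\sqrt{s_i^2-s_{i-1}^2}\quad(i\ge2),\qquad p_i=(c_1,\ldots,c_i,0,\ldots,0).$$
Then $\|p_i\|=s_i$. Let $Y$ be the nonnegative orthant, and for a large $M\ge L$ let
$$\phi(z)=p_n'z+M\sum_{i=1}^n\max\{0,-z_i\}.$$
This function is $L$-Lipschitz on $Y$. With $e_i$ denoting the coordinate vectors, the path starts at $de_1$ and has stages $i=2,\ldots,n$.

At the start of stage $i$, we have $y_i=\cdots=y_n=0$. Write
$$s=s_{i-1},\qquad c=c_i,\qquad b=\frac{s(s-R)}{c^2},\qquad\theta=\frac1{1+b}.$$
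During the stage we use
$$g=p_i-\beta e_i,\qquad\beta=\min\{M,\epsilon/y_i\},\qquad r=-\frac Rs\,p_{i-1},$$
where $\beta=M$ if $y_i=0$. We stop when $y_i=\theta\epsilon/c$. We have $g'z\le\phi(z)$ for all $z$. As long as $y\in Y$, we also have $\phi(y)-g'y=\beta y_i\le\epsilon$, so that $g$ is an $\epsilon$-subgradient.

Take $M\ge c(1+b)$ for every stage. Then $\dot y_i=\beta-c\ge cb$, while the earlier coordinates move with velocity $-(s-R)p_{i-1}/s$. Hence
$$p_n'\dot y=c\dot y_i-s(s-R)\ge0.$$
If the stage has duration $T_i$, its gain in $p_n'y$ is therefore
$$\theta\epsilon-s(s-R)T_i\ge0. \tag{4.1}$$

We next check that the path stays in $Y$. Set $s_0=s_1$. At the end of stage $i$, or at time zero if $i=1$, the ratio $y_i/c_i$ equals
$$w_i=\frac{\epsilon}{s_i^2-Rs_{i-1}}.$$
For $i\ge2$, we have $s_{i-1}^2\le s_{i-2}s_i$. This is immediate for $i=2$, and follows from the Cauchy–Schwarz inequality for $i\ge3$. Consequently $s_{i-1}/s_i^2\le s_{i-2}/s_{i-1}^2$, which gives $w_is_i^2\le w_{i-1}s_{i-1}^2$. By (4.1), during stage $i$ each ratio $y_j/c_j$ with $j<i$ decreases by
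$$\frac{(s-R)T_i}{s}\le\frac{\theta\epsilon}{s^2}=\frac{w_ic^2}{s^2}\le w_{i-1}-w_i.$$
These bounds telescope, so $y_j/c_j\ge w_n>0$ after stage $j$. Thus the path lies in $Y$, and Lemma 4.1 applies.

As $M\to\infty$,
$$T_i\to\int_0^{\theta\epsilon/c}\frac{v\,\mathrm dv}{\epsilon-cv}=\frac\epsilon{c^2}\big(\ln(1+1/b)-\theta\big),$$
so the gain (4.1) tends to $\epsilon\big(1-b\ln(1+1/b)\big)$. We have
$$\frac1b=\frac{(\lambda-1)(s_i+s)}{s}\ge2(\lambda-1),$$
and $\ln(1+v)\le v/\sqrt{1+v}$ for $v\ge0$. Each limiting gain is thus at least $\epsilon\big(1-(2\lambda-1)^{-1/2}\big)$. Summing over the stages proves the first inequality.

For the second, let $v=\ln\lambda$. Then $2\lambda-1\ge1+2v$, and by concavity and monotonicity,
$$1-(1+2v)^{-1/2}\ge(1-3^{-1/2})\min\{v,1\}\ge\tfrac25\min\{v,1\}.$$
**Q.E.D.**

Our second path stays in the plane. The $\epsilon$-error makes a steep slope appear shallow. The noise overcomes the shallow slope at a cost that is only quadratic in it, so the same direction can be used at every scale.

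**Proposition 4.2:** If $N$ is a positive integer with $400^N\le\min\{\kappa,\tau\}$, then $E_2\ge N/2$.

**Proof:** Let $b_i=20^i\sqrt{R\epsilon/d}$ for $i=0,\ldots,N$. The hypothesis gives $b_N\le R$ and $\mu\le2R$. Put $a_0=0$ and $a_i=a_{i-1}+\epsilon/b_i$. Let $h$ be the convex piecewise linear function with $h(0)=0$ that has slope $b_0$ on $(-\infty,0]$, slope $b_i$ on $[a_{i-1},a_i]$, and slope $b_N$ on $[a_N,\infty)$. Define
$$\phi(z)=\mu z_1+h(z_2),\qquad Y=\Re^2.$$
The Lipschitz constant of $\phi$ is
$$\sqrt{\mu^2+b_N^2}\le\mu+\frac{b_N^2}{2R}=R+\frac\epsilon d\Big(1+\frac{400^N}2\Big)\le L.$$

Start at $y(0)=(d,0)$. While $y_2\in[a_{i-1},a_i]$, put $b=b_{i-1}$ and use
$$g=(\mu,b),\qquad r=-\big(R-4b^2/R,\ 2b\big).$$
Since $2b\le R$, we have $\|r\|\le R$. The line of slope $b$ supporting $h$ at $a_{i-1}$ is within $b_i(a_i-a_{i-1})=\epsilon$ of $h$ on this interval, so $g$ is an $\epsilon$-subgradient. As $\epsilon/d\le b^2/R$, the velocity satisfies
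$$\dot y_1=-\frac\epsilon d-\frac{4b^2}R\ge-\frac{5b^2}R,\qquad\dot y_2=b.$$
Thus $\phi(y)$ increases at a rate of at least $-10b^2+20b^2=10b^2$. Crossing the interval takes time $\epsilon/(20b^2)$, and so gains at least $\epsilon/2$. There are $N$ intervals, and Lemma 4.1 completes the proof. **Q.E.D.**

Together with Prop. 2.2, the two constructions give our main result.

**Proposition 4.3:** For every diminishing stepsize sequence and all parameters with $0<\epsilon<(L-R)d$, we have $W_1=\epsilon+Rd$. For $n\ge2$, we have
$$\epsilon+Rd+\frac{\epsilon\Lambda_n}{34}\ \le\ W_n\ \le\ \epsilon+Rd+4\epsilon\Lambda_n,$$
where
$$\Lambda_n=\min\left\{\ln\frac{(L-R)d}\epsilon,\ n+\ln\Big(1+\frac{Rd}\epsilon\Big)\right\}.$$
For $\epsilon>0$ and $R<\mu<L$, the same statements hold for the worst case over problems satisfying Assumptions 2.2 and 3.1, with $d=\epsilon/(\mu-R)$.

**Proof:** The equality for $n=1$ follows from Prop. 2.2 and $E_1\ge0$. For $n\ge2$, Prop. 2.2 gives
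$$E_n\le\min\{\ln\kappa,\ 2n+1+\ln(4n)+\ln(1+\tau)\}\le4\Lambda_n.$$

For the lower bound, suppose first that $\ln\kappa\le n-1$. Then $\Lambda_n\le\ln\kappa\le\frac52E_n$ by Prop. 4.1. Otherwise, Prop. 4.1 gives $1\le n-1\le\frac52E_n$. Since $\ln400<6$, Prop. 4.2 and $E_n\ge E_2\ge0$ give
$$\ln^+\min\{\kappa,\tau\}\le12E_n+6.$$
Therefore
$$\Lambda_n\le n+\ln2+\ln^+\min\{\kappa,\tau\}\le8.7(n-1)+12E_n\le34E_n.$$
For sharp minima, the upper bounds follow from the distance estimate in the proof of Prop. 3.2. The lower bounds follow from the last assertion of Lemma 4.1 and the one-dimensional example preceding it. **Q.E.D.**

For example, if $n\ge2$ is fixed and $L\ge2R$, then $W_n-Rd$ is of order $\epsilon\ln(Rd/\epsilon)$ as $Rd/\epsilon\to\infty$. If instead the other parameters are fixed and $n\to\infty$, then Prop. 4.1 and (2.5) give $E_n\to\ln\kappa$.

**Results for a Constant Stepsize**

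A constant stepsize can take over the role of the $\epsilon$-errors in the planar construction. We add a third coordinate that alternately rests and oscillates, and this keeps the shallow piece of $f$ active.

**Proposition 4.4:** Let $\alpha>0$, $0<R\le C/2$, and $\delta=\alpha C^2/16$, and suppose that $Rd\ge400^2\delta$. There exist a $C$-Lipschitz polyhedral function on $\Re^3$, a box $X$ with $dist(x,X^*)\le d$ on $X$, and a run with $\alpha_k\equiv\alpha$, $\epsilon_k\equiv0$, and $\|r_k\|\le R$, such that
$$\limsup_{k\to\infty}F_k\ge Rd+\delta\Big(\frac1{12}\ln\frac{Rd}\delta-3\Big).$$

**Proof:** Let $N\ge2$ be the largest even integer with $400^N\le Rd/\delta$. Define
$$\gamma=R-\frac\delta{2d},\qquad D=d-\frac\delta R,\qquad\omega=\frac{\alpha C}4,\qquad b_j=\frac{20^j}4\sqrt{\frac{R\delta}d}\quad(0\le j\le N),$$
so that $b_N\le R/4$. Let $a_0=0$ and $\ell_0(s)=b_0s$. For $0\le j<N$, let
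$$K_j=\Big\lceil\frac{2\delta}{19\alpha b_j^2}\Big\rceil,\qquad a_{j+1}=a_j+\alpha b_jK_j,\qquad \ell_{j+1}(s)=\ell_j(s)+\delta+19b_j(s-a_{j+1}).$$
Then $\ell_j$ has slope $b_j$, and $19b_j(a_{j+1}-a_j)\ge2\delta$. Put $\chi_j(s)=0$ for even $j$, and $\chi_j(s)=C|s|/2-\delta$ for odd $j$. The problem is
$$f(z)=\gamma z_1+\max_{0\le j\le N}\{\ell_j(z_2)+\chi_j(z_3)\},\qquad X=[0,D]\times[0,a_N]\times[-\omega,\omega].$$
Since $\gamma^2+b_N^2+C^2/4\le C^2$, the function is $C$-Lipschitz.

*Active pieces.* Let $j<N$ and $s\in[a_j,a_{j+1}]$. The difference $\ell_{i+1}(s)-\ell_i(s)$ is at least $\delta$ for $i<j$, at most $\delta$ for $i=j$, and at most $-\delta$ for $i>j$. Thus $\ell_i(s)\le\ell_j(s)$ for $i\ne j+1$. Also $\ell_{j+1}(s)\le\ell_j(s)+\delta$, with equality at $s=a_{j+1}$.

Say that $z$ is *in stage $j$* if $z_2\in[a_j,a_{j+1}]$ and $|z_3|$ equals $0$ for even $j$, or $\omega$ for odd $j$. At such a point, $\chi_j(z_3)-\chi_i(z_3)$ equals $\delta$ if $i-j$ is odd, and zero otherwise. Hence piece $j$ attains the maximum in $f$. If $z_2=a_{j+1}$, then so does piece $j+1$.

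*Size of $X$.* The origin is in stage $0$, so $f(0)=0$. Since $f(z)\ge\gamma z_1+b_0z_2\ge0$ on $X$, the origin is optimal. Let $S=\sqrt{\delta d/R}$. Then
$$\omega=\frac{4\delta}{C}\le\frac{2\delta}R\le\frac S{200},\qquad a_N\le\sum_{j<N}\Big(\frac{2\delta}{19b_j}+\alpha b_j\Big)\le\frac{160}{361}S+\omega\le\frac S2.$$
Thus $\|z\|^2\le D^2+S^2\le d^2$ on $X$.

*The run.* For $0\le\beta\le R/2$, the vector $r(\beta)=-(\gamma-\beta^2/R,\ \beta,\ 0)$ has norm at most $R$. Start at $(D,0,0)$, and perform stages $j=0,\ldots,N-1$ as follows.

First take $K_j$ steps with the gradient of piece $j$ and the noise $r(2b_j)$. Each step lowers $z_1$ by $4\alpha b_j^2/R$, raises $z_2$ by $\alpha b_j$, and replaces $z_3$ by $-z_3$. The iterates remain in stage $j$ and arrive at $z_2=a_{j+1}$.

Now pieces $j$ and $j+1$ are both active. With $\beta=(b_j+b_{j+1})/2$, the vector $(\gamma,\beta,\pm C/4)$ is a subgradient, where the sign is that of $z_3$ (either sign if $z_3=0$). One step with this subgradient and the noise $r(\beta)$ lowers $z_1$ by $\alpha\beta^2/R$ and leaves $z_2$ fixed. It also changes $|z_3|$ from $0$ to $\omega$, or from $\omega$ to $0$, as the next stage requires.

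The total decrease of $z_1$ is at most
$$\frac1R\sum_{j<N}\Big(\frac{8\delta}{19}+\alpha b_{j+1}^2\Big)\le\frac1R\Big(\frac{N\delta}2+2\alpha b_N^2\Big)\le\frac{(N+1)\delta}{2R}\le D,$$
so the projection does not affect these steps. At the final point, $z_2=a_N$ and $z_3=0$. Since $\ell_N(a_N)\ge N\delta$ and $\gamma D\ge Rd-3\delta/2$, the value there is at least
$$Rd-\frac{3\delta}2-\frac{(N+1)\delta}2+N\delta=Rd+\Big(\frac N2-2\Big)\delta.$$

To return, note that at every point with $z_3=0$, some vector $(\gamma,b_j,0)$ is a subgradient. With the noise $(-R,0,0)$, each step raises $z_1$ by $\alpha(R-\gamma)$ and lowers $z_2$ by at least $\alpha b_0$, until the projection stops them. After finitely many steps the iterate is exactly $(D,0,0)$, and the cycle can be repeated. The result follows because $N/2\ge\frac1{12}\ln(Rd/\delta)-1$. **Q.E.D.**

Hence, for every fixed $n\ge3$, the order of the logarithmic term in (2.6) cannot be improved even when $\epsilon=0$. In particular, the noise-free estimate of [BCC26] cannot be extended to the noisy method merely by adding $Rd$.

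## 5. IMPLICATIONS FOR INCREMENTAL METHODS

Let $f=\sum_{i=1}^mf_i$, with each $f_i:\Re^n\to\Re$ convex. The incremental method considered in [NeB10] sets $\psi_{0,k}=x_k$ and $x_{k+1}=\psi_{m,k}$, where
$$\psi_{i,k}=\mathcal P_X[\psi_{i-1,k}-\alpha_k(g_{i,k}+r_{i,k})],\qquad i=1,\ldots,m,$$
and $g_{i,k}$ is an $\epsilon_{i,k}$-subgradient of $f_i$ at $\psi_{i-1,k}$.

**Assumption 5.1:** Each $f_i$ is $C_i$-Lipschitz on $X$ with $C_i>0$, and $\|g_{i,k}\|\le C_i$ and $\|r_{i,k}\|\le R_i$ for all $k$. The stepsizes and the errors $\epsilon_k=\sum_i\epsilon_{i,k}$ satisfy the conditions in (1.4).

**Proposition 5.1:** Under Assumption 5.1, the upper bounds of Props. 2.1, 2.2, 3.1, and 3.2 hold for the incremental method, under their respective assumptions, with
$$R=\sum_{i=1}^mR_i,\qquad C=\sum_{i=1}^m(C_i+2R_i).$$

**Proof:** Those proofs use the iteration only through Lemma 2.1, so it suffices to verify that lemma. Let $G_i=C_i+R_i$ and $G=\sum_iG_i=C-R$. For $z\in X$, we have
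$$\|\psi_{i,k}-z\|^2\le\|\psi_{i-1,k}-z\|^2-2\alpha_k\big(f_i(\psi_{i-1,k})-f_i(z)-\epsilon_{i,k}-R_i\|\psi_{i-1,k}-z\|\big)+\alpha_k^2G_i^2.$$
Since $\|\psi_{i-1,k}-x_k\|\le\alpha_k\sum_{j<i}G_j$, we may replace $\psi_{i-1,k}$ by $x_k$ inside the parentheses at a cost of $2\alpha_k^2G_i\sum_{j<i}G_j$. Summing over $i$, as in [NeB10], gives
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k\big(f(x_k)-f(z)-\epsilon_k\big)+2\alpha_kR\|x_k-z\|+\alpha_k^2G^2.$$
Using $\|x_k-z\|\le\|x_{k+1}-z\|+\alpha_kG$ in the noise term, we obtain
$$\big(\|x_{k+1}-z\|-\alpha_kR\big)^2\le A_k(z).$$
This gives $A_k(z)\ge0$ and part (a) of Lemma 2.1, and hence also parts (b) and (c). Part (d) holds because $\|x_{k+1}-x_k\|\le\alpha_kG$ and $f$ is $C$-Lipschitz on $X$. **Q.E.D.**
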